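# A Cube-Root Law for the Deterministic Complexity of the PageRank Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The search for a stationary distribution of an $n\times n$ stochastic matrix $P$ is a monotone variational inequality whose operator multiplies vectors by $P$ and $P^T$. We ask how many such products a deterministic algorithm needs when arithmetic is exact and all other computation is free. We prove that $O(n^{1/3}\ln^5(n/\varepsilon))$ products suffice to find a probability vector $x$ with $\|Px-x\|_1\le\varepsilon$, with no assumption of sparsity, reversibility or fast mixing. The algorithm is a two-level form of Tseng's method. We also prove lower bounds of order $\min\{n^{1/3},\varepsilon^{-1}\}$ for this residual and $\min\{n^{1/3},\varepsilon^{-1/4}\}$ for the gap function. Up to the factor $\ln^5(n/\varepsilon)$, this determines the deterministic complexity for the $\ell_1$ residual at all accuracies, and for the gap function when $\varepsilon\le n^{-4/3}$.

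**Keywords**

variational inequality, PageRank, gap function, complexity, matrix-vector product, deterministic algorithm, Tseng's method, lower bound

## 1. Introduction

Ranking problems are a standard source of large variational inequalities. Let $P$ be a column-stochastic $n\times n$ matrix and let $\Delta^n$ be the standard simplex. A PageRank vector solves

$$\min_{x\in\Delta^n}\|Px-x\|_\infty=\min_{x\in\Delta^n}\max_{v\in\Delta^{2n}}\langle Jv,Px-x\rangle,\qquad J=(I\ \ {-I}).$$

Denysov and Semenov [1] use this saddle problem to motivate three extragradient-type algorithms, for which they prove $O(1/\varepsilon)$ complexity estimates in terms of the gap function. Those estimates use only monotonicity and Lipschitz continuity of the operator. The example suggests a different question. How many evaluations of this particular operator does a deterministic algorithm need if it may use the fact that $P$ is stochastic?

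One evaluation amounts to a product with $P$ and a product with $P^T$. The mirror-prox method [2] needs $O(\varepsilon^{-1}\ln n)$ evaluations. Averaging the power iterates gives an $\ell_1$ residual of $\varepsilon$ after $2/\varepsilon$ products; see [3, 4] for methods of this kind. Karmarkar, O'Carroll and Sidford [5] solve every bounded matrix game with $\varepsilon^{-2/3}$ products, up to logarithms, which matches the lower bound of Kornowski and Shamir [6]. For $\varepsilon\le n^{-3/2}$ none of these estimates improves on reading the $n$ columns of $P$.

For general linear systems, polynomially small error does require order $n$ products [7]. Sharp bounds in terms of the condition number are proved in [8]. Fast high-accuracy algorithms for Markov chains are known [9, 10], but they read the entries of the matrix. For symmetric Laplacians, a preconditioner can be recovered from polylogarithmically many products by a randomized algorithm [11]. We know of no earlier deterministic method that reaches, say, accuracy $n^{-2}$ for all stochastic matrices with $o(n)$ products.

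We show that the deterministic complexity at such accuracies is $n^{1/3}$, up to logarithmic factors. Theorem 4 gives an algorithm with $O(n^{1/3}\ln^5(n/\varepsilon))$ products. Theorem 5 shows that no deterministic algorithm can lower the exponent $1/3$. For low accuracy, Theorem 6 adds a dimension-free $O(\varepsilon^{-1/2})$ estimate for the gap function.

The exponent comes from the following balance, in which we ignore logarithms. With $s$ products we approximate the large entries of all columns. We also find $n/s$ states that receive a $1/s$ share of the remaining mass of every column. These states carry a coarse Markov chain, and Tseng's method preconditioned by that chain converges in $s$ steps. All the coarse systems together cost $s+\sqrt{n/s}$ products, so the best choice is $s=n^{1/3}$.

Several tools are borrowed. The outer iteration is due to Tseng [12], and the two-level construction follows the auxiliary space method [13]. The coarse solver uses Broyden-type updates [14]. As in [5], each of its steps either makes progress or learns a direction of the matrix. Columns are approximated by the null space argument of compressed sensing [15–17]. Contraction onto a dominating set is familiar from query algorithms for connectivity [18]. The rescaling of a general chain comes from [9, 10], and the lower bound uses a resisting oracle in the sense of [19].

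Section 2 collects facts about diagonally dominant matrices and linear measurements. Section 3 defines the problem and its complexity. Section 4 presents the algorithms, and Section 5 proves the upper and lower bounds.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|z\|_U^2=\langle Uz,z\rangle$. The vector of ones is $\mathbf 1$, and $\mathbf 1_R$ is the indicator of a set $R$. The $j$-th column of $W$ is $W_j$, and $p(R)=\sum_{i\in R}p_i$. The entries of a diagonal matrix $D$ are denoted by $D_j$. All constants in $O(\cdot)$ are absolute.

If a matrix $M$ has nonpositive off-diagonal entries and positive column sums $\kappa_j$, then the Neumann series and the identity $\mathbf 1^TM=\kappa^T$ show that

$$M^{-1}\ge0,\qquad \operatorname{diag}(\kappa)M^{-1}\ \text{is column-stochastic}.\tag{1}$$

Let $\tau\ge2$. We call a matrix $K=D-W$, with $D$ diagonal, **$\tau$-regular** if its order is at most $\tau$ and the following numbers lie in $[1/\tau,\tau]$: all $D_j$, all entries of $W$, and all row and column sums of $K$.

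**Lemma 1.** For a $\tau$-regular matrix $K$ and every vector $f$,

$$\langle Kf,f\rangle\ge\frac12\sum_{i,j}W_{ij}(f_i-f_j)^2+\frac1\tau\|f\|^2,\tag{2}$$

$$\|Kf\|_{D^{-1}}^2\le2\langle Kf,f\rangle,\qquad \|K^Tf\|_{D^{-1}}^2\le2\langle Kf,f\rangle.\tag{3}$$

Moreover, $\|K^{-1}\|\le\tau$ and $\|D^{-1/2}KD^{-1/2}\|\le2$.

*Proof.* Let $r_i$ and $c_i$ be the row and column sums of $K$. Expanding the squares gives

$$\langle Kf,f\rangle=\frac12\sum_{i,j}W_{ij}(f_i-f_j)^2+\frac12\sum_i(r_i+c_i)f_i^2.$$

This proves (2) and the bound on $K^{-1}$. By the Schur test, $Q=D^{-1/2}WD^{-1/2}$ has norm at most 1. Hence $\|I-Q\|\le2$, and

$$\|(I-Q)g\|^2=2\langle(I-Q)g,g\rangle-\|g\|^2+\|Qg\|^2\le2\langle(I-Q)g,g\rangle .$$

Take $g=D^{1/2}f$, and argue in the same way with $Q^T$. ■

**Lemma 2** (Kashin, Garnaev and Gluskin [15, 16]). For integers $1\le k\le n$ there is a matrix $\Gamma_{n,k}$ with $n$ columns and $O(k\ln 2n)$ rows such that

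$$\Gamma_{n,k}z=0\quad\Longrightarrow\quad\|z\|\le\frac{\|z\|_1}{4\sqrt k}.$$

For a vector $p\in\mathbb R^n$ with positive entries, let $\lambda_k(p)$ be the largest $\lambda$ such that $\sum_i\min\{p_i,\lambda\}\ge k\lambda$. At this $\lambda$ equality holds, and $\lambda\ge\min_ip_i$. We call $t=(\min\{p_i,\lambda\})_i$ the *$k$-tail* of $p$ and $h=p-t$ its *$k$-head*. Then

$$\|t\|_1=k\lambda,\qquad\|t\|_\infty\le\lambda,\qquad\|t\|\le\sqrt k\,\lambda,\qquad|\operatorname{supp}h|\le k.$$

Two nonnegative vectors $p,p'$ are *$k$-consistent* if they have the same sum and $\Gamma_{n,k}p=\Gamma_{n,k}p'$.

**Lemma 3.** If $p>0$ and $p'\ge0$ are $k$-consistent, then

$$\|p'-p\|_1\le4k\lambda_k(p),\qquad\|p'-p\|\le\sqrt k\,\lambda_k(p).$$

*Proof.* The vector $z=p'-p$ has sum zero, and $z\ge-t$ outside the support of $h$. Therefore

$$\|z\|_1=2\|z_-\|_1\le2\sqrt k\,\|z\|+2k\lambda_k(p)\le\tfrac12\|z\|_1+2k\lambda_k(p).$$

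This is the first estimate. The second follows from Lemma 2. ■

The next lemma is a weighted form of the usual existence argument for dispersers [20].

**Lemma 4.** Let $n\ge2$, $1\le s\le n$ and $q=\lfloor8s\ln n\rfloor+1$. There are sets $R_1,\dots,R_q\subseteq\{1,\dots,n\}$, each of size at most $10n/s$, such that for every $p>0$ at least $q/8$ of them satisfy $p(R_a)\ge\lambda_s(p)/8$.

*Proof.* Put each index into each set independently with probability $1/s$. Replace a set by the empty set if its size exceeds $10n/s$. A fixed $s$-element set then meets $R_a$ with probability at least $1-e^{-1}-0.1>1/2$. By Hoeffding's inequality, it meets fewer than $q/4$ of the sets with probability at most $e^{-q/8}<n^{-s}$. So there is a family in which every $s$-element set meets at least $q/4$ members.

For this family, the concave function $y\mapsto\sum_a\min\{1,y(R_a)\}$ is at least $q/4$ at indicators of $s$-element sets. The same holds on their convex hull $\{0\le y\le\mathbf 1,\ \sum_i y_i=s\}$. This hull contains $y=t/\lambda_s(p)$, where $t$ is the $s$-tail of $p$. Hence at least $q/8$ of the numbers $y(R_a)$ are at least $1/8$. ■

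The objects in Lemmas 2 and 4 depend only on the integer parameters. We fix them once and for all.

## 3. The variational inequality

Let $C=\Delta^n\times\Delta^{2n}$ and

$$A(x,v)=\big((P^T-I)Jv,\ J^T(I-P)x\big).$$

We consider the problem

$$\text{find }\bar z\in C:\quad\langle A\bar z,z-\bar z\rangle\ge0\quad\forall z\in C,$$

with the gap function $\operatorname{Gap}(\bar z)=\sup_{z\in C}\langle Az,\bar z-z\rangle$.

**Lemma 5.** For $(\bar x,\bar v)\in C$ we have $\operatorname{Gap}(\bar x,\bar v)\ge\|P\bar x-\bar x\|_\infty$, with equality if $\bar v$ is uniform.

*Proof.* Since $\langle Az,z\rangle=0$,

$$\operatorname{Gap}(\bar x,\bar v)=\|P\bar x-\bar x\|_\infty+\max_{x\in\Delta^n}\langle J\bar v,x-Px\rangle.$$

The maximum is nonnegative because $P$ has a stationary distribution. It is zero when $J\bar v=0$. ■

A **query** to a matrix $W$ submits a pair of vectors $(x,y)$ and returns $(Wx,W^Ty)$. One evaluation of $A$ costs one query to $P$. Conversely, splitting $x$ into positive and negative parts and rescaling shows that one query costs at most two evaluations of $A$ on $C$.

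For $p\in\{1,\infty\}$, let $N_p(n,\varepsilon)$ be the least number of adaptive queries with which a deterministic algorithm finds $x\in\Delta^n$ satisfying $\|Px-x\|_p\le\varepsilon$ for every column-stochastic $P$. The entries of $P$ are arbitrary nonnegative reals, arithmetic is exact, and only queries are counted. Clearly $N_\infty\le N_1$. By Lemma 5, $N_\infty$ is the complexity in terms of the gap function.

When an algorithm receives a regular matrix $K=D-W$, it knows $D$ and $\tau$ and may query $W$. To *solve $Kz=b$ with accuracy $\delta$* means to find $z$ with $\|z-K^{-1}b\|\le\delta\|b\|$. We always assume $0<\delta\le1/2$.

## 4. Algorithms

Each of Algorithms 2–4 calls the preceding one. The first algorithm solves a sequence of systems with the same matrix and keeps what it learns.

**Algorithm 1. Repeated solution.**

The input is a $\tau$-regular matrix $K=D-W$ of order $m$.

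1. Set $k=\lceil\sqrt m\,\rceil$. Query $\mathbf 1^TW$ and $\Gamma_{m,k}W$. For each $j$, choose a positive vector $\widehat W_j$ that is $k$-consistent with $W_j$, and let $H_j$ be its $k$-head. Put
$$K_0=D-H,\qquad X=(W-H)K_0^{-1},\qquad V=\{0\}.$$
2. On receiving a right-hand side $b$, set $z=0$ and $r=b$.
3. If $\|r\|\le\delta\|b\|/\tau$, return $z$ and go to step 2, keeping $V$.
4. Let $\Pi$ be the orthogonal projection onto $V$. If $I-X\Pi$ is invertible, set $v=(I-X\Pi)^{-1}r$. Otherwise choose $v\ne0$ in its kernel. Compute $Xv$ with one query, and put $v'=v-\Pi v$.
5. If $I-X\Pi$ is invertible and $\|Xv'\|\le\|r\|/2$, set $z:=z+K_0^{-1}v$ and $r:=Xv'$ (a *success*). Otherwise set $V:=V+\operatorname{span}\{v\}$ (a *failure*). Go to step 3.

The matrix $X\Pi$ is always known, because $X$ has been applied to a basis of $V$.

The second algorithm uses a row-stochastic $n\times m$ matrix $\Phi$, $m\le n$, accessible by queries. For a regular matrix $K=D-W$ of order $n$, define the *coarse matrix*

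$$K_c=\operatorname{diag}(\Phi^TD\mathbf 1)-\Phi^TW\Phi .$$

On the space of pairs $\xi=(h,g)\in\mathbb R^n\times\mathbb R^m$ put

$$E\xi=h+\Phi g,\qquad U=\begin{pmatrix}D&0\\0&\frac12(K_c+K_c^T)\end{pmatrix},\qquad S=\begin{pmatrix}0&0\\0&\frac12(K_c-K_c^T)\end{pmatrix},$$

and $B=E^TKE-S$.

**Algorithm 2. Two-level Tseng method.**

The input is $K,\Phi,b,\delta$ and a number $\sigma\ge1$. Let $T=\lceil c_1\sigma\ln(\tau/\delta)\rceil$, where $c_1$ is a sufficiently large absolute constant. Set $\xi_0=0$.

1. For $t=0,\dots,T-1$ calculate
$$y_t=\big(U+\tfrac14S\big)^{-1}\big(U\xi_t-\tfrac14(B\xi_t-E^Tb)\big),\qquad\xi_{t+1}=y_t-\tfrac14U^{-1}B(y_t-\xi_t).$$
The lower blocks of the inverted matrices are $(5K_c+3K_c^T)/8$ and $(K_c+K_c^T)/2$. Solve the systems with these blocks by two copies of Algorithm 1, with accuracy $\delta'=\delta/(T\tau^{c_1})$.
2. Return $E\xi_T$.

**Remark 1.** This is the first algorithm of [1] for the norm $\|\cdot\|_U$, with the resolvent of the skew-symmetric operator $S$ in place of the projection.

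The third algorithm constructs a suitable $\Phi$.

**Algorithm 3. Solution of a regular system.**

The input is a $\tau$-regular matrix $K=D-W$ of order $n\ge2$, a vector $b$ and an accuracy $\delta$.

1. Set $s=\lceil n^{1/3}\rceil$. Query $\mathbf 1^TW$, $\Gamma_{n,s}W$ and $\mathbf 1_{R_a}^TW$ for the sets of Lemma 4. For each $j$, choose $\widehat W_j\ge0$ that is $s$-consistent with $W_j$.
2. Let $\mu_j$ be the $\lceil q/8\rceil$-th largest of $W_j(R_1),\dots,W_j(R_q)$, and put $\Lambda=\operatorname{diag}(64s\mu_j)$.
3. Say that $R_a$ *serves* column $j$ if $W_j(R_a)\ge\mu_j$. Repeatedly select a set that serves the most unserved columns, until all columns are served. Let $R$ be the union of the selected sets. Query $\mathbf 1_R^TW$, and define
$$\Phi_{ji}=W_{ij}/W_j(R),\qquad1\le j\le n,\quad i\in R.$$
4. With $\ell=\lceil c_2\ln(\tau/\delta)\rceil$ for a sufficiently large absolute constant $c_2$, define
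$$M=D-\widehat W+\Lambda,\qquad Y=(W-\widehat W)M^{-1},\qquad W'=\Lambda M^{-1}\sum_{i=0}^{\ell-1}Y^i\Lambda .$$
5. Solve $(\Lambda-W')u=b$ by Algorithm 2 with this $\Phi$, with $\sigma=512s$ and with accuracy $\delta/2$. Return $u-\Lambda^{-1}b$.

The matrices $\Phi$ and $W'$ are never formed. A query to $\Phi$ costs one query to $W$, and a query to $W'$ costs at most $\ell$.

**Algorithm 4. PageRank.**

The input is $P$ and $\varepsilon$. Put

$$P_\varepsilon=\Big(1-\frac\varepsilon4\Big)P+\frac{\varepsilon}{4n}\mathbf 1\mathbf 1^T,\qquad\alpha_i=\frac{2n}{2^i},\qquad B_i=(1+\alpha_i)I-P_\varepsilon .$$

Set $x_0=\mathbf 1/(2n)$ and $i=0$.

1. If $\alpha_i\le\varepsilon/4$, return $x_i/\|x_i\|_1$. Otherwise set $x=0$.
2. Calculate $r=\mathbf 1-B_{i+1}x$. If $\|r\|_1\le1/2$, set $x_{i+1}=x$ and $i:=i+1$, and go to step 1.
3. Apply Algorithm 3 to the matrix $B_i\operatorname{diag}(x_i)$ and the vector $r$, and multiply the result by $\operatorname{diag}(x_i)$. Choose the accuracy so that the resulting vector $z$ satisfies
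$$\|z-B_i^{-1}r\|_1\le\frac{\|r\|_1}{4(n+2)}.$$
Set $x:=x+z$ and go to step 2.

## 5. Analysis

We first show that the factor $\sqrt m$ in Algorithm 1 is paid only once, however many systems are solved.

**Theorem 1.** For a $\tau$-regular matrix of order $m$, Algorithm 1 solves $T$ adaptively chosen systems with accuracy $\delta$ using

$$O\big(\sqrt m\ln\tau+T\ln(\tau/\delta)\big)$$

queries in total.

*Proof.* Step 1 costs $O(\sqrt m\ln\tau)$ queries. Let $\lambda_j=\lambda_k(\widehat W_j)$. By Lemma 3 and the bound on the tail,

$$\|W_j-H_j\|\le\|W_j-\widehat W_j\|+\|\widehat W_j-H_j\|\le2\sqrt k\,\lambda_j .$$

The $j$-th column sum $\kappa_j$ of $K_0$ exceeds that of $K$ by $k\lambda_j$, so $\kappa_j\ge k\lambda_j$. By (1), every column of $X$ is a convex combination of the vectors $(W_j-H_j)/\kappa_j$. These have norm at most $2/\sqrt k$. Consequently

$$\|X\|_F^2\le F:=4\sqrt m .$$

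Put $G=I-X=KK_0^{-1}$. The columns of $K_0$ have $\ell_1$ norm at most $2\tau$, so

$$\|G^{-1}\|\le\|K_0\|\,\|K^{-1}\|\le2\tau^2\sqrt m\le\tau^4.$$

At a success, $r-Gv=Xv'$. Thus the identity $r=b-Kz$ is preserved and $\|r\|$ is at least halved. Each system takes at most $\lceil\log_2(\tau/\delta)\rceil$ successes. The stopping rule gives the required accuracy because $\|K^{-1}\|\le\tau$.

It remains to count failures. At a failure, either $Gv=-Xv'$, or $Gv=r-Xv'$ with $\|r\|<2\|Xv'\|$. In both cases

$$0<\|Gv\|\le3\|Xv'\|,\tag{4}$$

and in particular $v'\ne0$.

Consider the first $f\ge1$ failures. The corresponding vectors $e_t=v_t'/\|v_t'\|$ are orthonormal. Let $V_t=\operatorname{span}\{e_1,\dots,e_t\}$. By (4) and the inequality of arithmetic and geometric means, the product of the singular values of $G|_{V_f}$ is

$$\prod_{t=1}^f\operatorname{dist}(Ge_t,GV_{t-1})\le\prod_{t=1}^f\frac{\|Gv_t\|}{\|v_t'\|}\le\prod_{t=1}^f3\|Xe_t\|\le\Big(\frac{9F}{f}\Big)^{f/2}.$$

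On the other hand, at most $4F$ singular values of $X$ exceed $1/2$. So $\|Gv\|\ge\|v\|/2$ on a subspace of $V_f$ of codimension at most $4F$. Hence at most $4F$ singular values of $G|_{V_f}$ are below $1/2$, and all are at least $\tau^{-4}$. Their product is at least $2^{-f}\tau^{-16F}$. Comparing the two estimates gives

$$\Big(\frac f{36F}\Big)^{f/2}\le\tau^{16F}.$$

Thus $f\le\max\{36e^2F,\ 16F\ln\tau\}$. ■

The rate of Algorithm 2 is governed by a Poincaré inequality. No symmetry of $K$ is required.

**Theorem 2.** Let $K=D-W$ be $\tau$-regular of order $n$. Let $\Phi$ be a row-stochastic $n\times m$ matrix, $m\le n$, with entries at least $1/\tau$, and let $1\le\sigma\le\tau$. Suppose that for every $u\in\mathbb R^n$ there is $g\in\mathbb R^m$ with

$$\sum_{j,i}D_j\Phi_{ji}(u_j-g_i)^2\le\sigma\langle Ku,u\rangle.\tag{5}$$

Then Algorithm 2 solves $Ku=b$ with accuracy $\delta$ using $O\big(\sqrt m\ln\tau+\sigma\ln^2(\tau/\delta)\big)$ queries to $W$ and $\Phi$.

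*Proof.* Since $\Phi\mathbf 1=\mathbf 1$, we have $K_c\mathbf 1=\Phi^TK\mathbf 1$ and $K_c^T\mathbf 1=\Phi^TK^T\mathbf 1$. It follows that $K_c$, $K_c^T$ and their convex combinations are $\tau^3$-regular. Their diagonal part is found with one query, and a query to any of them costs $O(1)$ queries to $W$ and $\Phi$. As $\ln(\tau/\delta')=O(\ln(\tau/\delta))$, the query bound follows from Theorem 1.

We turn to the accuracy. Put $L=\operatorname{diag}(\Phi^TD\mathbf 1)-\Phi^TD\Phi$. Then $K_c=\Phi^TK\Phi+L$, and the variance identity for each row of $\Phi$ gives

$$\sum_{j,i}D_j\Phi_{ji}(u_j-g_i)^2=\|u-\Phi g\|_D^2+\langle Lg,g\rangle.\tag{6}$$

The matrix $L$ is symmetric, and taking $u=\Phi g$ shows that it is positive semidefinite. Therefore

$$B=\begin{pmatrix}K&K\Phi\\\Phi^TK&\frac12\Phi^T(K+K^T)\Phi\end{pmatrix}.$$

Write $|g|^2=\langle K_cg,g\rangle$, so that $|g|^2\ge\langle K\Phi g,\Phi g\rangle$. We bound the upper left block by the last claim of Lemma 1, the off-diagonal blocks by (3), and the lower right block by the Cauchy–Schwarz inequality. For $\xi=(h,g)$ and $\xi'=(h',g')$ this gives

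$$|\langle B\xi,\xi'\rangle|\le\big(\sqrt2\|h\|_D+|g|\big)\big(\sqrt2\|h'\|_D+|g'|\big)\le3\|\xi\|_U\|\xi'\|_U.\tag{7}$$

Given $u$, choose $g$ as in (5) and put $h=u-\Phi g$. Then $E(h,g)=u$. By (5) and (6),

$$\begin{aligned}\|(h,g)\|_U^2&=\|h\|_D^2+\langle Lg,g\rangle+\langle K(u-h),u-h\rangle\\&\le\sigma\langle Ku,u\rangle+2\langle Ku,u\rangle+4\|h\|_D^2\le7\sigma\langle Ku,u\rangle.\end{aligned}$$

Let $u^*=K^{-1}b$ and $Z=\{\xi:E\xi=u^*\}$, and let $d(\xi)$ be the distance from $\xi$ to $Z$ in the norm $\|\cdot\|_U$. Applying the last estimate to $u=E\xi-u^*$, we obtain

$$d(\xi)^2\le7\sigma\langle K(E\xi-u^*),E\xi-u^*\rangle.\tag{8}$$

Consider one step $\xi\to y\to\xi_+$ with exact solution of the coarse systems. Its two formulas imply

$$U(\xi-\xi_+)=\tfrac14\big((S+B)y-E^Tb\big)=\tfrac14E^TK(Ey-u^*).$$

By (7), $\|\xi_+-y\|_U\le\frac34\|y-\xi\|_U$. Using (8), for every $\xi^*\in Z$ we get

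$$\begin{aligned}\|\xi_+-\xi^*\|_U^2&=\|\xi-\xi^*\|_U^2-\|\xi-y\|_U^2+\|\xi_+-y\|_U^2-2\langle U(\xi-\xi_+),y-\xi^*\rangle\\&\le\|\xi-\xi^*\|_U^2-\frac7{16}\|\xi-y\|_U^2-\frac{d(y)^2}{14\sigma}.\end{aligned}\tag{9}$$

Choose $\xi^*$ nearest to $\xi$ and use $d(\xi)^2\le2\|\xi-y\|_U^2+2d(y)^2$. This yields

$$d(\xi_+)^2\le\Big(1-\frac1{28\sigma}\Big)d(\xi)^2.\tag{10}$$

Finally, we account for the inexact coarse solutions. Fix $\xi^*=(u^*,0)$ and put $\beta_t=\|\xi_t-\xi^*\|_U+\|b\|$. All matrices in the iteration, including the two inverses, have norm at most $\tau^{O(1)}$. So for some absolute constant $c$ we have $\beta_0\le\tau^c\|b\|$, and the computed step from $\xi_t$ differs from the exact one by at most $\delta'\tau^c\beta_t$ in the norm $\|\cdot\|_U$.

By (9), $\beta_{t+1}\le(1+\delta'\tau^c)\beta_t$. Hence $\beta_t\le3\beta_0$ for $t\le T$ if $c_1\ge c$. Now (10) gives

$$d(\xi_T)\le\big(e^{-T/(56\sigma)}+3T\delta'\tau^c\big)\beta_0 .$$

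Since $\|E\xi_T-u^*\|\le\tau^{O(1)}d(\xi_T)$, a sufficiently large $c_1$ makes the error at most $\delta\|b\|$. ■

The next proof verifies (5) for an auxiliary matrix whose inverse differs from $K^{-1}$ by a known diagonal matrix.

**Theorem 3.** Algorithm 3 solves a system with a $\tau$-regular matrix of order $n\ge2$ with accuracy $\delta$ using $O\big(n^{1/3}\ln^3(\tau/\delta)\big)$ queries.

*Proof.* By Lemma 4, $\mu_j\ge\lambda_s(W_j)/8$. In particular, $1/(8\tau)\le\mu_j\le\tau$. Lemma 3 with $p=W_j$ gives

$$\|W_j-\widehat W_j\|_1\le32s\mu_j=\Lambda_j/2.\tag{11}$$

Every column is served by at least one eighth of the sets. So each selection in step 3 serves at least one eighth of the unserved columns, and there are at most $8\ln n+1$ selections. Thus

$$m:=|R|=O\Big(\frac{n\ln n}s\Big),\qquad W_j(R)\ge\mu_j\quad\text{for all }j.$$

The matrix $\Phi$ is row-stochastic, with entries at least $\tau^{-2}$. Moreover, $\Lambda_j\Phi_{ji}\le64sW_{ij}$. By (2), for every $f$,

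$$\sum_j\sum_{i\in R}\Lambda_j\Phi_{ji}(f_j-f_i)^2\le128s\langle Kf,f\rangle.\tag{12}$$

Put $W^\circ=\Lambda(K+\Lambda)^{-1}\Lambda$ and $K^\circ=\Lambda-W^\circ$. Then

$$K^\circ=\Lambda(K+\Lambda)^{-1}K=K(K+\Lambda)^{-1}\Lambda,\qquad(K^\circ)^{-1}=K^{-1}+\Lambda^{-1}.\tag{13}$$

The Neumann series gives $(K+\Lambda)^{-1}\ge(D+\Lambda)^{-1}W(D+\Lambda)^{-1}$ entrywise. Together with the two product formulas in (13), this shows that the entries of $W^\circ$ and the row and column sums of $K^\circ$ are at least $\tau^{-O(1)}$. They are then also at most $\max_j\Lambda_j$. So $K^\circ$ is $\tau^{O(1)}$-regular.

Given $u$, let $f=(K+\Lambda)^{-1}\Lambda u$. Then $K^\circ u=Kf=\Lambda(u-f)$, and hence

$$\langle K^\circ u,u\rangle=\langle Kf,f\rangle+\|u-f\|_\Lambda^2 .$$

Let $g$ be the restriction of $f$ to $R$. By (12),

$$\sum_j\sum_{i\in R}\Lambda_j\Phi_{ji}(u_j-g_i)^2\le2\|u-f\|_\Lambda^2+256s\langle Kf,f\rangle\le256s\langle K^\circ u,u\rangle.\tag{14}$$

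Next we compare $K^\circ$ with $K'=\Lambda-W'$. The $j$-th column sum of $M$ is at least $\Lambda_j$. By (1) and (11), $\|Y\|_{1\to1}\le1/2$. Since $K+\Lambda=(I-Y)M$, the matrix $W'$ is a partial sum of a series for $W^\circ$, and

$$\|W'-W^\circ\|\le2^{-\ell}\tau^{O(1)}.$$

Apply Lemma 1 to $K^\circ$. For sufficiently large $c_2$, the matrix $K'$ is $\tau^{O(1)}$-regular and

$$\langle K'u,u\rangle\ge\tfrac12\langle K^\circ u,u\rangle\quad\forall u,\qquad\|(K')^{-1}-(K^\circ)^{-1}\|\le\delta/2 .$$

By (14), Theorem 2 applies to $K'$ and $\Phi$ with $\sigma=512s$, after replacing $\tau$ by a fixed power of itself. By (13), the returned vector is within $\delta\|b\|$ of $K^{-1}b$. The number of queries to $W$ is

$$O(s\ln n)+\ell\cdot O\Big(\sqrt{\frac{n\ln n}s}\,\ln\tau+s\ln^2\frac\tau\delta\Big)=O\Big(n^{1/3}\ln^3\frac\tau\delta\Big).\qquad■$$

We can now prove the main upper bound.

**Theorem 4.** Let $n\ge2$ and $0<\varepsilon\le1/2$. For every column-stochastic matrix $P$, Algorithm 4 finds $x\in\Delta^n$ with $\|Px-x\|_1\le\varepsilon$ using $O\big(n^{1/3}\ln^5(n/\varepsilon)\big)$ queries.

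*Proof.* Every stage that is reached has $\varepsilon/8\le\alpha_i\le2n$. We show by induction that

$$\|B_ix_i-\mathbf 1\|_\infty\le1/2.\tag{15}$$

For $i=0$ this follows from $B_0x_0-\mathbf 1=(\mathbf 1-P_\varepsilon\mathbf 1)/(2n)$.

Assume (15). The column sums of $B_i$ equal $\alpha_i$, and $B_i^{-1}\ge I/(1+\alpha_i)$ entrywise. Thus

$$\|B_i^{-1}\|_{1\to1}=\frac1{\alpha_i},\qquad x_i\ge\frac{\mathbf 1}{2(1+\alpha_i)},\qquad\|x_i\|_1\le\frac{3n}{2\alpha_i}.$$

Write $B_i\operatorname{diag}(x_i)=D-W$ with $D=(1+\alpha_i)\operatorname{diag}(x_i)$ and $W=P_\varepsilon\operatorname{diag}(x_i)$. The row sums of this matrix are the entries of $B_ix_i$, and its column sums are the entries of $\alpha_ix_i$. The entries of $P_\varepsilon$ are at least $\varepsilon/(4n)$. So the matrix is $(n/\varepsilon)^{O(1)}$-regular, and accuracy $(n/\varepsilon)^{-O(1)}$ suffices in step 3. By Theorem 3, that step costs $O(n^{1/3}\ln^3(n/\varepsilon))$ queries.

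Since $B_{i+1}=B_i-\alpha_{i+1}I$, step 3 replaces the residual $r$ by

$$r-B_{i+1}z=\alpha_{i+1}B_i^{-1}r-B_{i+1}(z-B_i^{-1}r).$$

As $\|B_{i+1}\|_{1\to1}\le n+2$, the new residual has $\ell_1$ norm at most $\frac34\|r\|_1$. After $O(\ln n)$ repetitions we obtain (15) for $i+1$. There are $O(\ln(n/\varepsilon))$ stages, which proves the query bound.

At the last stage, $x=x_i/\|x_i\|_1$ lies in $\Delta^n$. The vector $B_ix$ is nonnegative and has sum $\alpha_i$. Therefore

$$\|x-Px\|_1\le\|B_ix-\alpha_ix\|_1+\|(P_\varepsilon-P)x\|_1\le2\alpha_i+\varepsilon/2\le\varepsilon .\qquad■$$

**Corollary 1.** Under the assumptions of Theorem 4, let $0<\gamma<1$ and $v\in\Delta^n$ be given. The personalized PageRank vector $\pi=(1-\gamma)(I-\gamma P)^{-1}v$ can be found deterministically, with $\ell_1$ error $\varepsilon$, using $O\big(n^{1/3}\ln^5\frac n{\varepsilon(1-\gamma)}\big)$ queries.

*Proof.* Apply Theorem 4 to $P'=\gamma P+(1-\gamma)v\mathbf 1^T$ with accuracy $\varepsilon(1-\gamma)$, and use $x-\pi=(I-\gamma P)^{-1}(x-P'x)$. ■

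For the lower bound we hide two paths of layers. The first closes into a cycle, and the second feeds it and has no inflow. Their middle layers remain indistinguishable, so the algorithm gives them equal mass.

**Theorem 5.** Let $n\ge384(N+1)^3$. For every deterministic algorithm that makes at most $N$ queries and returns $x\in\Delta^n$, there is a column-stochastic matrix $P$ for which

$$\|Px-x\|_1\ge\frac1{8N+10},\qquad\|Px-x\|_\infty\ge\frac1{3840(N+1)^4}.$$

*Proof.* We may assume that exactly $N$ queries are made. Put $d=2N+2$ and $w=24d^2$. Let $\Omega$ be a set of $2dw=384(N+1)^3$ coordinates.

Index the layers by $\mathcal I=\{1,2\}\times\{1,\dots,d\}$. The successor of $i=(c,t)$ is $i^+=(c,t+1)$ if $t<d$, and $i^+=(1,1)$ if $t=d$. The *level* of $(c,t)$ is $\min\{t,d+1-t\}$. Each level $1,\dots,N+1$ contains four indices.

We shall choose vectors $\varphi_i\ge0$ with $\sum_i\varphi_i=\mathbf 1_\Omega$ and $\langle\varphi_i,\mathbf 1\rangle=w$. For any such vectors, the matrix

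$$P=\frac1w\Big(\sum_{i\in\mathcal I}\varphi_{i^+}\varphi_i^T+\varphi_{(1,1)}(\mathbf 1-\mathbf 1_\Omega)^T\Big)\tag{16}$$

is column-stochastic.

Keep a list of vectors, initially containing only $\mathbf 1$. At stage $k\le N$, add the two vectors of the $k$-th query $(x_k,y_k)$. At stage $N+1$, add the output $x$. The list never has more than $d$ members.

At stage $k$, choose the four layers of level $k$ one after another. Let $\rho$ be $\mathbf 1_\Omega$ minus the sum of the layers already chosen, and let $\nu$ be the number of layers not yet chosen. The next layer is an extreme point of

$$\big\{\varphi:\ 0\le\varphi\le\rho,\quad\langle\varphi,z\rangle=\langle\rho,z\rangle/\nu\ \text{ for all }z\text{ in the list}\big\}.\tag{17}$$

This polytope contains $\rho/\nu$. While layers remain, each choice preserves the ratios $\langle\rho,z\rangle/\nu$, and the last choice is forced to equal $\rho$. So the layers sum to $\mathbf 1_\Omega$ and each has mass $w$. Moreover, a vector added at stage $k$ has the same inner product with all layers of level at least $k$.

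These properties determine the answer to the $k$-th query at stage $k$. Indeed, all inner products $\langle\varphi_i,x_k\rangle$ and $\langle\varphi_i,y_k\rangle$ are then known. An index of level greater than $k$ has a unique predecessor, and both its predecessor and its successor have level at least $k$. Hence all unchosen layers enter $Px_k$ with one common coefficient, and likewise $P^Ty_k$. Only their sum, which is known, matters. The answers given in this way are therefore those of the final matrix (16).

An extreme point of (17) has at most $d$ coordinates strictly between their bounds. A coordinate of $\Omega$ for which this never happens belongs entirely to one layer. Thus at most $2d^2$ coordinates are shared between layers. The matrix $Q_{ij}=\langle\varphi_i,\varphi_j\rangle/w$ is symmetric and stochastic, and

$$\sum_i(1-Q_{ii})=\frac1w\sum_{l\in\Omega}\sum_i\varphi_i(l)\big(1-\varphi_i(l)\big)\le\frac{2d^2}w=\frac1{12}.\tag{18}$$

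For the output $x$, put $a_i=\langle\varphi_i,x\rangle$ and $a_0=1-x(\Omega)$. Let $a=(a_i)_{i\in\mathcal I}$. The largest of the numbers $a_0,a_i$, denoted by $a_{\max}$, is at least $1/(2d+1)$. We have $Px=w^{-1}\sum_ib_i\varphi_i$, where

$$b_{(c,t)}=a_{(c,t-1)}\ \ (t>1),\qquad b_{(2,1)}=0,\qquad b_{(1,1)}=a_{(1,d)}+a_{(2,d)}+a_0.$$

We claim that $\|b-a\|_1\ge a_{\max}$. First, $a_0=\sum_i(b_i-a_i)$. Next, let $\theta_c=\sum_t|b_{(c,t)}-a_{(c,t)}|$. Telescoping along the second path gives $a_{(2,t)}\le\theta_2$. Stage $N+1$ ensures $a_{(1,N+1)}=a_{(2,N+1)}$. Telescoping along the first path then gives $a_{(1,t)}\le\theta_1+\theta_2$, which proves the claim.

Since $0\le b_i\le3a_{\max}$, inequality (18) yields

$$\|Qb-b\|_1\le2\sum_i(1-Q_{ii})b_i\le a_{\max}/2 .$$

Finally, $\langle\varphi_i,Px-x\rangle=(Qb-a)_i$. Therefore

$$\sum_{l\in\Omega}|(Px-x)_l|\ge\|Qb-a\|_1\ge\frac{a_{\max}}2\ge\frac1{8N+10}.$$

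This is the first bound. Dividing by $|\Omega|$ gives the second. ■

When $n$ is large compared with $1/\varepsilon$, a simpler method is available for the gap function. As in the divisible sandpile [21], a state that has received enough mass passes all further mass on.

**Theorem 6.** For all $n$ and $\varepsilon>0$, $N_\infty(n,\varepsilon)\le4\lceil\sqrt{2/\varepsilon}\,\rceil$.

*Proof.* Let $h=\lceil\sqrt{2/\varepsilon}\,\rceil$ and take $p_1\in\Delta^n$. For $t=1,\dots,2h-1$, let $\Omega_t$ be the set of coordinates at which $p_1+\dots+p_t$ is at least 1. These sets increase, and $|\Omega_t|\le t$. Query $Pp_t$ and the columns indexed by $\Omega_t$ that are not yet known. This takes fewer than $4h$ queries in total.

Let $P_t$ be the principal submatrix of $P$ on $\Omega_t$. If $I-P_t$ is singular, the Perron–Frobenius theorem gives a probability vector $z$ with $P_tz=z$. Extended by zeros, it satisfies $Pz\ge z$ and hence $Pz=z$, so we return it.

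Otherwise put $z_t=(I-P_t)^{-1}(Pp_t)|_{\Omega_t}\ge0$, extended by zeros, and

$$u_t=p_t+z_t,\qquad p_{t+1}=p_t+(P-I)u_t .$$

Then $p_{t+1}\in\Delta^n$ and $p_{t+1}$ vanishes on $\Omega_t$. It follows that $p_1+\dots+p_{2h}\le2\cdot\mathbf 1$.

The vector $x=\sum_{t=1}^{2h-1}\min\{t,2h-t\}\,u_t$ is nonnegative and has $\|x\|_1\ge h^2$. Summation by parts gives

$$(P-I)x=\sum_{t=h+1}^{2h}p_t-\sum_{t=1}^hp_t .$$

So the residual of $x/\|x\|_1$ is at most $2/h^2\le\varepsilon$ in the norm $\|\cdot\|_\infty$. ■

**Corollary 2.** There is an absolute constant $c$ such that for $n\ge2$ and $0<\varepsilon\le1/2$,

$$\frac1{10}\min\Big\{n^{1/3},\frac1\varepsilon\Big\}-1\le N_1(n,\varepsilon)\le c\min\Big\{n^{1/3}\ln^5\frac n\varepsilon,\ \frac1\varepsilon\Big\},$$

$$\frac18\min\big\{n^{1/3},\varepsilon^{-1/4}\big\}-1\le N_\infty(n,\varepsilon)\le c\min\Big\{n^{1/3}\ln^5\frac n\varepsilon,\ \varepsilon^{-1/2}\Big\}.$$

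*Proof.* The lower bounds follow from Theorem 5. The upper bounds follow from Theorems 4 and 6, together with the fact that for $x\in\Delta^n$ the mean of $x,Px,\dots,P^Nx$ has $\ell_1$ residual at most $2/(N+1)$. ■

## 6. Conclusions

For deterministic algorithms with exact products with $P$ and $P^T$, the complexity of the PageRank problem in the $\ell_1$ residual is $\min\{n^{1/3},1/\varepsilon\}$, up to the factor $\ln^5(n/\varepsilon)$. Averaged power iteration is optimal up to a constant until the accuracy reaches order $n^{-1/3}$. Further accuracy costs only logarithmic factors. For the gap function of the associated variational inequality, the complexity is $n^{1/3}$, up to the same factor, whenever $\varepsilon\le n^{-4/3}$. The lower bounds do not apply to randomized algorithms.

Two questions remain. First, for $\varepsilon$ well above $n^{-4/3}$ our bounds on the gap complexity do not match: in high dimension it lies between orders $\varepsilon^{-1/4}$ and $\varepsilon^{-1/2}$. Second, we have counted only products. Algorithms 1–4 solve linear feasibility problems and linear systems between queries, and they rely on measurement families whose existence is proved nonconstructively. It would be useful to attain the cube-root bound with explicit measurements and little additional arithmetic.
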